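\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\base}{\mathrm{base}}

\title{\bf A Short Proof and a Correction of the Finite-Sample Bounds for FDR Stabilizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FDR Stabilizer, due to Sun, Cai and Zhong, merges repeated runs of a randomized selection procedure by cutting a consensus ranking at the average number of discoveries. Their main theorem compares its power and its False Discovery Rate (FDR) with those of a single run. We reduce both comparisons to one inequality, obtained by counting the signals that precede the first null in the ranking. This gives a short proof of the power bound, with less than half the stated error and without the hypothesis that the base power is bounded below. The FDR bound cannot be proved as stated, because it is false: under its hypotheses, a base procedure with FDR at most $0.1$ can have a stabilized FDR arbitrarily close to one. The same short argument shows that the stated bound holds for the marginal FDR, and that it holds for the FDR after adding the expected squared coefficient of variation of the discovery counts. The constant in front of this extra term is optimal.
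\end{abstract}

\section{Introduction}

Many modern selection procedures use auxiliary randomness, so two analysts with the same data may report different discoveries. Model-X knockoffs \citep{candes} and data splitting \citep{dai} are leading examples. Both target the False Discovery Rate (FDR) of \cite{bh}, the expected fraction of nulls among the selected features. It is natural to run such a procedure many times and merge the results, and one must then ask which guarantees survive.

Several merging rules have been studied. \cite{dai} ranked features by their inclusion rates and proved asymptotic FDR control when this ranking is consistent. \cite{ren} averaged knockoff e-values and applied the e-BH procedure of \cite{wang}. \cite{gui} thresholded vote counts so as to retain at least the average number of discoveries, and obtained an FDR bound that depends on the imbalance among the sizes of the selected sets. \cite{sun} introduced FDR Stabilizer, which keeps the average number of discoveries, rounded up, from the top of a consensus ranking. Their Theorem 1 asserts that, up to explicit errors, this neither lowers the power nor raises the FDR. More recently, \cite{ramdas} studied fractional selections and showed that raw selection frequencies can violate a fractional version of FDR control when the runs differ in size.

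In this paper, we give a short analysis of Theorem 1 of \cite{sun}. Its starting point is that a set taken from the top of a ranking makes no mistake until it reaches the first null. The consensus set is therefore nearly the best set of its size, and what remains is a comparison of sizes. For the power, this comparison is immediate. For the FDR, it goes in the wrong direction, as a toy example shows. Take $2000$ features, of which $50$ are signals, and a procedure that always ranks the signals first. Let it select exactly the signals with probability $0.9$, and all features otherwise. Its FDR is $0.0975$. Among $50$ runs, at least three select all features with probability greater than $0.888$. The average number of discoveries is then at least $167$, of which only $50$ can be true. Hence the stabilized FDR exceeds $0.62$, while the stated bound is below $0.12$.

Our results are as follows. First, we prove the power bound in a stronger form. Second, we show that the FDR bound and its asymptotic corollary are false as stated, so for this half of the theorem we necessarily prove corrected statements. Third, we give these corrections: the bound holds unchanged for the marginal FDR, and it holds for the FDR with one additional term, whose constant is optimal. Finally, we determine the worst-case FDR of the method for each number of runs.

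The proof of \cite{sun} is in a supplement that was not available to us. We therefore do not compare the two arguments line by line or locate the step that fails, and we know of no other proof. Our argument uses no external result beyond Markov's inequality, the union bound and Jensen's inequality.

Section \ref{sec:setting} fixes notation and recalls the procedure. Section \ref{sec:method} presents the counting inequality. Section \ref{sec:theory} states the bounds and the counterexample, and Section \ref{sec:discussion} concludes. Complete proofs follow in the Supplementary Material, where Section S1 contains the whole proof of the main theorem.

\section{Model Settings and Backgrounds}\label{sec:setting}

The features $[p]=\{1,\dots,p\}$ are divided into a set $N$ of nulls and a set $S$ of signals. Both sets are nonempty, and $s=|S|$. The data are denoted by $\D=(\mathbf X,\mathbf Y)$. We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $x_+=x\vee0$.

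\subsection{Error rates}

For a selected set $\hat S\subset[p]$, put
\[
FDP(\hat S)=\frac{|\hat S\cap N|}{|\hat S|\vee1},\qquad TPP(\hat S)=\frac{|\hat S\cap S|}{s}.
\]
Their expectations are the FDR and the power. The marginal FDR is the ratio $mFDR=\E|\hat S\cap N|/\E|\hat S|$. Define the nondecreasing function
\[
f(x)=(1-s/x)_+\quad(x>0),\qquad f(0)=0.
\]
A set of size $k$ contains at most $k\wedge s$ signals, so
\begin{equation}\label{eq:any}
TPP(\hat S)\le\frac{k\wedge s}{s},\qquad FDP(\hat S)\ge f(k)\qquad\text{whenever }|\hat S|=k.
\end{equation}

\subsection{FDR Stabilizer}

A base procedure with target level $q\in(0,1)$ is run $M$ times, and the runs are independent and identically distributed given $\D$. Run $m$ returns importance statistics $T_1^{(m)},\dots,T_p^{(m)}$ and the set $\hat S_m$ of its $\hat s_m$ highest-ranked features. Put
\[
g_i=g\big(T_i^{(1)},\dots,T_i^{(M)}\big),\qquad A=\frac1M\sum_{m=1}^M\hat s_m,\qquad \bar s=\lceil A\rceil,
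\]
where $g$ is an aggregation function. Our proofs allow $g_i$ to be any score computed from the runs, such as a selection frequency. Let $\hat S(k)$ consist of the $k$ features with the largest scores $g_i$, with ties broken in any way.

\cite{sun} assign the value $e_i=p/(q\bar s)$ to each $i\in\hat S(\bar s)$ and $e_i=0$ to the other features. They then apply e-BH, which selects the $\hat k$ largest values. Here $\hat k$ is the largest $k$ for which the $k$th largest value is at least $p/(qk)$, and $\hat k=0$ if there is no such $k$. This condition fails for $k>\bar s$ and holds with equality at $k=\bar s\ge1$. The output is therefore $\hat S^{\stab}=\hat S(\bar s)$. Below, the superscripts ``stab'' and ``base'' refer to $\hat S^{\stab}$ and $\hat S_1$.

\section{Methodology: Counting the Leading Signals}\label{sec:method}

We summarize the consensus ranking by one number, the fraction of signals that fail to beat every null:
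\[
B=\frac1s\,\#\Big\{j\in S:\ g_j\le\max_{i\in N}g_i\Big\}.
\]
This quantity is a known loss in bipartite ranking \citep{li}. It is also close to the strong ranking consistency condition of \citet[Proposition 3(b) of the arXiv version]{dai}.

The first $(1-B)s$ positions of the ranking are occupied by signals. Hence, for every $k$,
\begin{equation}\label{eq:key}
|\hat S(k)\cap S|\ \ge\ k\wedge\{(1-B)s\}\ \ge\ (1-B)(k\wedge s).
\end{equation}
Dividing by $s$ and by $k$ shows that $\hat S(k)$ attains both limits in \eqref{eq:any} up to $B$.

\begin{lem}\label{lem:top}
For every outcome and every $k\in\{0,\dots,p\}$,
\[
TPP(\hat S(k))\ge\frac{k\wedge s}{s}-B,\qquad FDP(\hat S(k))\le f(k)+B.
\]
\end{lem}

Three features of this lemma keep the analysis short. It holds for all $k$ at once, so we may take $k=\bar s$ without studying how $\bar s$ depends on the ranking. The loss in \eqref{eq:key} is multiplicative, so dividing by $k$ requires no lower bound on the number of discoveries. Lastly, by \eqref{eq:any}, the individual runs enter only through their sizes, and we never compare their members with those of $\hat S^{\stab}$.

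\section{Theoretical Properties}\label{sec:theory}

Let $\mu_i=\E(T_i^{(m)}\mid\D)$, $\eta_i=\E(g_i\mid\D)$ and $\gamma=\min_{i\in N,j\in S}|\eta_i-\eta_j|$. We work under the two assumptions of \cite{sun}.

\begin{assumption}\label{ass:1}
For some $\delta_{np},b_{np}\ge0$,
\[
\sum_{i\in N,j\in S}\Prob(\mu_i>\mu_j)\le|N|s\,\delta_{np},\qquad
\sum_{i\in N,j\in S}\Prob(\eta_j<\eta_i,\ \mu_j>\mu_i)\le|N|s\,b_{np}.
\]
\end{assumption}

\begin{assumption}\label{ass:2}
For some $a,K_g>0$ and all $i\in[p]$, with $\vartheta_a=\min\{1/2,1/a\}$,
\[
\E\Big[\exp\big\{\big(M^{\vartheta_a}|g_i-\eta_i|/K_g\big)^a\big\}\,\Big|\,\D\Big]\le2.
\]
\end{assumption}

By monotone convergence, Assumption \ref{ass:2} is equivalent to their conditional Orlicz bound $\|M^{\vartheta_a}(g_i-\eta_i)\|_{\psi_a\mid\D}\le K_g$. They also exclude ties among the aggregation statistics. We read this convention as covering the means in Assumption \ref{ass:1}, so that $\mu_i\ne\mu_j$ almost surely for $i\in N$ and $j\in S$. It is equally sufficient to break such ties by any rule before imposing the assumption. If tied means are simply left out of both sums, even their power bound fails; see Section S4.

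Define
\[
\varepsilon=p(\delta_{np}+b_{np})+2p\,\E\exp\Big\{-c_aM^{a\vartheta_a}\Big(\frac{\gamma}{K_g}\Big)^a\Big\},\qquad c_a=2^{-a}.
\]
Theorem 1 of \cite{sun} assumes in addition that the base power is at least $\kappa>0$. It asserts that, with some unspecified positive value of $c_a$,
\begin{align}
FDR^{\stab}&\le FDR^{\base}+\frac1\kappa\Big(2\varepsilon+\frac1s\Big),\label{eq:claimF}\\
Power^{\stab}&\ge Power^{\base}-\Big(2\varepsilon+\frac1s\Big).\label{eq:claimP}
\end{align}
Their exponential term is written without an expectation, although $\gamma$ depends on the data. The two versions agree when $\gamma$ is constant, and ours implies the version in which $\gamma$ is replaced by any deterministic lower bound.

\subsection{Finite-sample bounds}

The assumptions are used only in the following estimate. Its concentration step is standard, and \cite{sun} attribute their exponential term to the same step.

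\begin{lem}\label{lem:B}
Under Assumptions \ref{ass:1}--\ref{ass:2}, $\E B\le\varepsilon$.
\end{lem}

To measure the disagreement among the discovery counts, let
\[
v=\frac1M\sum_{m=1}^M\Big(\frac{\hat s_m}{A}-1\Big)^2\quad\text{if }A>s,\qquad v=0\quad\text{if }A\le s.
\]

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:1}--\ref{ass:2}, for all $q\in(0,1)$ and all finite $(n,p,M)$:
\begin{enumerate}
\item $Power^{\stab}\ge Power^{\base}-\varepsilon$;
\item $FDR^{\stab}\le FDR^{\base}+\varepsilon+1/s+\E v$;
\item if $Power^{\base}\ge\kappa>0$, then $mFDR^{\stab}\le mFDR^{\base}+(\varepsilon+1/s)/\kappa$.
\end{enumerate}
\end{thm}

Part 1 implies \eqref{eq:claimP}. It halves the main error, removes the rounding term and does not involve $\kappa$. Part 3 implies \eqref{eq:claimF} with the marginal FDR on both sides. Since $\kappa\le1$, part 2 implies \eqref{eq:claimF} itself whenever $\E v\le\varepsilon+(\kappa^{-1}-1)/s$, and in particular when all runs on a dataset select equally many features.

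\begin{cor}\label{cor:asymp}
Suppose that Assumptions \ref{ass:1}--\ref{ass:2} hold along a sequence of problems with $\varepsilon\to0$. Then $\liminf Power^{\stab}\ge\liminf Power^{\base}$. If also $s\to\infty$, $\E v\to0$ and $\limsup FDR^{\base}\le q$, then $\limsup FDR^{\stab}\le q$.
\end{cor}

\subsection{Necessity of the correction}

The term $\E v$ cannot be dropped, even when the base method is the Benjamini--Hochberg (BH) procedure. The $p$-value model below appears, with correlated runs, in \citet[Section 5]{ramdas}, where it shows the failure of raw selection frequencies. What we add is that it meets the hypotheses of \cite{sun} and is extremal for their procedure.

\medskip
\noindent\textbf{Example 1: FDR Stabilizer + BH with a common null $p$-value.}
Let $S=\{1,\dots,s\}$. Each run draws a fresh uniform variable $U_m$ on $(0,1)$, independently of the data. It gives the $p$-value $0$ to each signal and $U_m$ to each null, and applies BH at level $q$. The importance of a feature is minus the rank of its $p$-value, with ties broken by index. Thus $T_i^{(m)}=-i$. The function $g$ is the mean.

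\begin{thm}\label{thm:sharp}
Let $q\in(0,1)$.
\begin{enumerate}
\item Example 1 has no ties among the $\mu_i$, the $\eta_i$ or the $g_i$, and $\gamma=1$. It satisfies Assumption \ref{ass:1} with $\delta_{np}=b_{np}=0$, and Assumption \ref{ass:2} for all $a,K_g>0$. Every run selects every signal, and
\[
FDR^{\base}=q\Big(1-\frac sp\Big),\qquad FDR^{\stab}\ge\big\{1-(1-q)^M\big\}\Big(1-\frac{sM}{p}\Big).
\]
\item In part 2 of Theorem \ref{thm:main}, $\E v$ cannot be replaced by $c\,\E v$ for any constant $c<1$.
\item Under Assumptions \ref{ass:1}--\ref{ass:2}, every base procedure satisfies
\[
FDR^{\stab}\le1-(1-FDR^{\base})^M+\varepsilon.
\]
\end{enumerate}
\end{thm}

In Example 1 we may take $\kappa=1$, whether the power condition is read in expectation or almost surely. As $K_g\downarrow0$, the right side of \eqref{eq:claimF} falls below $q+1/s$. Since $1-(1-q)^M>q$ for $M\ge2$, the bound \eqref{eq:claimF} fails for every $q$ and every $M\ge2$ once $s$ and $p/s$ are large. This remains so if $c_a$ is allowed to depend on $(a,q,n,p,M)$. If $c_a$ could also depend on $K_g$, it could be chosen to make the right side exceed one, and the claim would be empty.

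Taking instead $a=2$, $K_g=1$, $M=s$ and $p=s^3$ gives $\varepsilon\to0$ and $FDR^{\stab}\to1$ as $s\to\infty$. This contradicts the FDR assertion in Corollary 1 of \cite{sun}. For fixed $M$, parts 1 and 3 together show that $1-(1-q)^M$ is the exact worst case as $\varepsilon\to0$, over base procedures with FDR at most $q$.

\begin{remark}\label{rem:variants}
There are two other ways to remove $\E v$. The first changes the benchmark to the false discovery proportion of the pooled runs:
\[
FDR^{\stab}\le\E\bigg[\frac{\sum_m|\hat S_m\cap N|}{(\sum_m\hat s_m)\vee1}\bigg]+\varepsilon+\frac1s.
\]
The second changes the cutoff. Let $H$ be the harmonic mean of $\hat s_1,\dots,\hat s_M$, with $H=0$ if some run is empty. Then $\hat S(\lfloor H\rfloor)$ has FDR at most $FDR^{\base}+\varepsilon$, and power at least $Power^{\base}-\varepsilon-\E(A-\lfloor H\rfloor)/s$. This cutoff parallels the weighting of runs by inverse size in \cite{dai} and \cite{ramdas}.
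\end{remark}

\section{Discussion}\label{sec:discussion}

FDR Stabilizer makes two choices, a ranking and a cutoff, and inequality \eqref{eq:key} separates their effects. The ranking costs at most $\varepsilon$ in either criterion, wherever it is cut. The effect of the cutoff is governed by the functions $x\wedge s$ and $1-s/x$. Both are concave, so averaging the counts tends to raise both. This helps the power and harms the FDR.

Our counterexample does not conflict with the simulations of \cite{sun}, since it relies on counts that vary greatly between runs. If their standard deviation is always at most a tenth of their mean, the additional term in Theorem \ref{thm:main} is at most $0.01$. We have not bounded $\E v$ for particular knockoff or data-splitting procedures. The stability result of \cite{sun}, their Theorem 2, is a separate statement that is not affected by our results.

\section*{Supplementary Material}

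\subsection*{S1\quad Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:top}]
Dividing \eqref{eq:key} by $s$ gives the first bound, since $(k\wedge s)/s\le1$. The second is trivial for $k=0$. For $k\ge1$ we have $(k\wedge s)/k=1-f(k)$, so dividing \eqref{eq:key} by $k$ gives $1-FDP(\hat S(k))\ge(1-B)(1-f(k))\ge1-B-f(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:B}]
Let $i\in N$ and $j\in S$. If $\eta_j\ge\eta_i$, then $\eta_j-\eta_i\ge\gamma$. In that case $g_j\le g_i$ forces one of the two scores to be at least $\gamma/2$ away from its conditional mean. Since $B\le1$, it follows that
\[
B\le\frac1s\sum_{i\in N,j\in S}\one\{\eta_j<\eta_i\}+\sum_{i=1}^p\one\{|g_i-\eta_i|\ge\gamma/2\}.
\]
Splitting according to whether $\mu_i>\mu_j$ or $\mu_j>\mu_i$, Assumption \ref{ass:1} bounds the expectation of the first term by $|N|(\delta_{np}+b_{np})$. As $\gamma$ is a function of $\D$, Markov's inequality and Assumption \ref{ass:2} give
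\[
\Prob\big(|g_i-\eta_i|\ge\gamma/2\mid\D\big)\le2\exp\Big\{-\Big(\frac{M^{\vartheta_a}\gamma}{2K_g}\Big)^a\Big\}.
\]
Taking expectations and summing over $i$ yields $\E B\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} The average of the numbers $|\hat S_m\cap S|$ is at most $\bar s$ and at most $s$. By Lemma \ref{lem:top},
\[
TPP(\hat S^{\stab})\ge\frac{\bar s\wedge s}{s}-B\ge\frac1M\sum_{m=1}^MTPP(\hat S_m)-B.
\]
Take expectations and apply Lemma \ref{lem:B}.

\emph{Part 2.} The two lemmas give $FDR^{\stab}\le\E f(\bar s)+\varepsilon$, and \eqref{eq:any} gives $\E f(\hat s_m)\le FDR^{\base}$. It remains to check that
\begin{equation}\label{eq:sizes}
f(\bar s)\le\frac1M\sum_{m=1}^Mf(\hat s_m)+v+\frac1s.
\end{equation}
If $A\le s$, then $\bar s\le s$ and the left side is zero. Otherwise put $t=s/A<1$. For all $u\ge0$,
\[
1-f(uA)\le t(2-u)+(u-1)^2,
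\]
because the right side minus the left side equals $(u-1)^2(1-t/u)$ when $u\ge t$, and $(2-u)(t-u)$ when $u<t$. Average this over the values $u=\hat s_m/A$, whose mean is one. We obtain $f(A)=1-t\le M^{-1}\sum_mf(\hat s_m)+v$. Finally, $f(\bar s)-f(A)=s(\bar s-A)/(A\bar s)\le1/s$, which proves \eqref{eq:sizes}.

\emph{Part 3.} By part 1 and $\E\bar s\le\E\hat s_1+1$,
\[
\E|\hat S^{\stab}\cap N|=\E\bar s-s\,Power^{\stab}\le\E|\hat S_1\cap N|+1+s\varepsilon.
\]
Divide by $\E\bar s$, and use $\E\bar s\ge\E\hat s_1\ge s\,Power^{\base}\ge\kappa s$.
\end{proof}

Corollary \ref{cor:asymp} follows by taking limits in parts 1 and 2.

\subsection*{S2\quad Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\emph{Part 1.} We have $\mu_i=\eta_i=g_i=-i$, which gives the assertions about ties, $\gamma$ and the two assumptions. BH selects the $k$ smallest $p$-values, where $k$ is the largest index whose ordered $p$-value is at most $qk/p$. Thus $\hat S_m=[p]$ if $U_m\le q$, and $\hat S_m=S$ otherwise. It follows that $FDR^{\base}=q(1-s/p)$.

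The number $Z$ of runs with $U_m\le q$ is binomial with parameters $M$ and $q$. The signals come first in the consensus ranking, so
\[
A=s+(p-s)\frac ZM,\qquad FDP(\hat S^{\stab})=1-\frac{s}{\bar s}.
\]
The event $\{Z\ge1\}$ has probability $1-(1-q)^M$, and on it $\bar s\ge A\ge p/M$. This gives the lower bound.

\emph{Part 2.} In Example 1, fix $\lambda>0$ and take $a=2$, $K_g=1$, $M=s$ and $p=\lceil(1+\lambda)s\rceil$. Let $s\to\infty$. Then $\varepsilon+1/s\to0$ and $Z/M\to q$ in probability. Moreover,
\[
v=\frac ZM\Big(1-\frac ZM\Big)\frac{(p-s)^2}{A^2}.
\]
By bounded convergence, $\E v\to q(1-q)\lambda^2/(1+q\lambda)^2$ and
\[
FDR^{\stab}-FDR^{\base}\to\frac{q\lambda}{1+q\lambda}-\frac{q\lambda}{1+\lambda}
=\frac{q(1-q)\lambda^2}{(1+q\lambda)(1+\lambda)}.
\]
Any valid constant therefore satisfies $c\ge(1+q\lambda)/(1+\lambda)$. Now let $\lambda\downarrow0$.

\emph{Part 3.} Put $F_m=FDP(\hat S_m)\in[0,1]$. Since $\bar s\le\max_m\hat s_m$, \eqref{eq:any} gives
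\[
f(\bar s)\le\max_mF_m\le1-\prod_{m=1}^M(1-F_m).
\]
By conditional independence and Jensen's inequality,
\[
\E\prod_{m=1}^M(1-F_m)=\E\big[\{1-\E(F_1\mid\D)\}^M\big]\ge(1-FDR^{\base})^M.
\]
Combine these with $FDR^{\stab}\le\E f(\bar s)+\varepsilon$.
\end{proof}

\subsection*{S3\quad Proof of Remark \ref{rem:variants}}

\begin{proof}
Since $|\hat S_m\cap N|\ge\hat s_m-s$, the pooled proportion is at least $f(A)$. Section S1 shows that $f(\bar s)\le f(A)+1/s$ and $FDR^{\stab}\le\E f(\bar s)+\varepsilon$. This proves the first assertion.

For the second, if $H>0$ then
\[
f(\lfloor H\rfloor)\le f(H)=\Big\{\frac1M\sum_{m=1}^M\Big(1-\frac{s}{\hat s_m}\Big)\Big\}_+\le\frac1M\sum_{m=1}^MFDP(\hat S_m),
\]
and the outer inequality is trivial if $H=0$. Also $H\le A$, so
\[
\lfloor H\rfloor\wedge s\ge(A\wedge s)-(A-\lfloor H\rfloor)\ge\frac1M\sum_{m=1}^M|\hat S_m\cap S|-(A-\lfloor H\rfloor).
\]
Apply Lemma \ref{lem:top} with $k=\lfloor H\rfloor$, take expectations, and use Lemma \ref{lem:B}.
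\end{proof}

\subsection*{S4\quad The convention on ties}

The following example shows that ties among the means cannot be ignored. Let $S=\{1,\dots,s\}$ with $s\ge3$ and $p\ge2s$. Let $T_i^{(m)}=(p+1-i)\xi_m$, where the $\xi_m$ are independent fair signs, independent of the data. Run $m$ selects $S$ if $\xi_m=1$ and nothing otherwise, so its FDR is zero and its power is $1/2$. All the $\mu_i$ vanish, and both sums in Assumption \ref{ass:1} are zero.

With $g(t_1,\dots,t_M)=-|t_1|$ we have $g_i=\eta_i=i-p-1$. Hence $\gamma=1$, and $K_g$ may be arbitrarily small. The nulls come first in the ranking and $\bar s\le s$, so $Power^{\stab}=0$, contrary to \eqref{eq:claimP}.

If one prefers to make no convention on ties, all our upper bounds on error rates and lower bounds on power hold after adding $s^{-1}\sum_{i\in N,j\in S}\Prob(\mu_i=\mu_j,\ \eta_j<\eta_i)$ to $\varepsilon$. This is the only change needed in the proof of Lemma \ref{lem:B}.

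\end{document}
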